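# Hardness of Portfolio Optimization for Influence Spread at Small Significance Levels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A portfolio over seed sets can protect a viral marketing campaign against small cascades. Ohsaka and Yoshida proposed to maximize its conditional value at risk (CVaR) at a significance level $\alpha$, and stated an additive guarantee of $1/e+\epsilon$ with a running time independent of $\alpha$. We show that a dependence on $\alpha$ is unavoidable on directed networks, even with one seed and for any constant additive error below the trivial value 1. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm achieves such an error for all $\alpha$. Under the randomized Exponential Time Hypothesis (ETH), none achieves it at any efficiently computable level $\alpha=n^{-\omega(1)}$. This threshold is tight, since sampling handles inverse polynomial levels. Under randomized Gap-ETH, the running time must contain a fixed power of $1/\alpha$.

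## 1. INTRODUCTION

In viral marketing, a few individuals receive a product in the hope that their recommendations will spread through a social network. Kempe, Kleinberg, and Tardos [11] modeled the choice of these individuals as *influence maximization*, whose objective is the expected size of a random cascade.

A large expectation does not prevent a campaign from failing. Ohsaka and Yoshida [17] therefore replaced it by the *conditional value at risk* (CVaR), the mean over the worst $\alpha$-fraction of outcomes, and optimized over *portfolios*, that is, weighted combinations of seed sets of size $k$. With cascade sizes divided by the number $n$ of vertices, their main theorem gives additive error $1/e+\epsilon$ in time polynomial in $n$ and $1/\epsilon$.

However, that time bound does not involve $\alpha$, although the algorithm only looks at sampled cascades and must see the bad outcomes in order to avoid them. The reason is a missing factor $1/\alpha$ in their sampling lemma (Remark 3.2). Restoring it makes the running time polynomial in $1/\alpha$.

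This leaves open whether the stated theorem could hold for a better algorithm. The network and its probabilities are part of the input, and the edges are independent. An algorithm could thus try to locate rare failures by minimum cuts or importance sampling, and lower bounds on the number of samples would not apply to it.

### 1.1 Our contributions

We show that no such method works, even for a very modest task. Let $k=1$, so that choosing a seed set poses no combinatorial difficulty. We are promised that some portfolio has CVaR at least $1-\eta$, and we only ask for a portfolio with CVaR at least $\eta$. For the independent cascade model on digraphs, we prove the following. All hypotheses refer to randomized algorithms.

- Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the task cannot be solved in polynomial time at $\alpha=2^{-\lceil n^\zeta\rceil}$, for any fixed rational $\zeta\in(0,1]$. This holds even for $\eta=n^{-c}$, where $c>0$ depends on $\zeta$.
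- Under ETH, for constant $\eta$, it cannot be solved in polynomial time at any efficiently computable level $\alpha=n^{-\omega(1)}$.
- For constant $\eta$, the running time must contain a factor $(1/\alpha)^{\Omega(1)}$ under Gap-ETH, and a factor $(1/\alpha)^{1/(\log\log(1/\alpha))^{O(1)}}$ under ETH.
- Under the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the task remains intractable for constant $\eta$ when the promise is made at the stricter level $\alpha^g$, for any constant $g\ge1$.

Thus, under ETH, the additive error attainable in polynomial time jumps from at most $1/e+\epsilon$ to the trivial value 1 once $1/\alpha$ becomes superpolynomial. To the best of our knowledge, the only earlier inapproximability bound for the portfolio problem was the loss of $1/e$ inherited from maximum coverage [6], which needs large $k$.

Our starting point is that a portfolio fails only when many seeds are cut off at once, so its lower tail can express a directed multicut problem. There are three difficulties. A multicut separates only designated pairs, whereas a cascade counts every vertex it reaches. Every vertex of a gadget is itself an admissible seed. Finally, the algorithm returns a portfolio whose CVaR we cannot evaluate. We overcome the first two by wiring many copies of a multicut instance according to lines over a finite field. We overcome the third by using the portfolio weights to prune a search tree.

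### 1.2 Organization

Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 embeds multicut into influence spread. Section 5 proves the main lower bounds, and Section 6 treats a relaxed significance level. Section 7 concludes.

## 2. RELATED WORK

Maehara [14] proved that the CVaR of a single set is inapproximable for stochastic submodular utilities, which motivated the portfolios of [17]. Wilder [21] improved the additive guarantee of [17] to a ratio of $1-1/e$, up to an additive $\epsilon$. Soma and Yoshida [20] gave an online algorithm, treating $\alpha$ as a constant. These algorithms work from samples. Our bounds apply to all algorithms with such guarantees.

Approximating the probability that two terminals are disconnected is #BIS-hard [7, 8]. That result concerns evaluating a rare event, whereas ours concerns finding a portfolio. Inapproximability is also known for choosing a single robust seed set [9] and for deleting vertices to minimize pairwise connectivity [1]. Neither problem allows diversification.

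We use two earlier techniques. The gadget in Section 5.3 is the four-pair multicut construction of Pilipczuk and Wahlström [18], for which Chitnis and Feldmann [3] proved a gap version. We adjust its weights and sources and include a full analysis. Our pruning arguments adapt Ko's dominating-set argument for selective sets [12] and the self-reductions for membership comparable sets [2, 16].

## 3. PRELIMINARIES

We write $[n]=\{1,\dots,n\}$. Logarithms have base 2. In running times, $\mathrm{poly}$ without an argument denotes a polynomial in the input length.

### 3.1 Conditional value at risk

For a random variable $Z\in[0,1]$, $\mathrm{CVaR}_\alpha(Z)$ is the average of the quantiles of $Z$ over $(0,\alpha)$. Equivalently [19],

$$\mathrm{CVaR}_\alpha(Z)=\max_{\tau\in[0,1]}\Big\{\tau-\frac1\alpha\mathbf E[\max\{\tau-Z,0\}]\Big\}.\tag{1}$$

**Lemma 3.1.** *Let $z\in[0,1]$. If $\Pr[Z\le z]\ge\alpha$, then $\mathrm{CVaR}_\alpha(Z)\le z$. If $\Pr[Z<z]\le\rho\alpha$, then $\mathrm{CVaR}_\alpha(Z)\ge(1-\rho)z$.*

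*Proof.* In the first case, all the averaged quantiles are at most $z$. In the second, take $\tau=z$ in (1). □

**Remark 3.2.** Lemma 4.1 of [17] states that a number $s$ of samples independent of $\alpha$ suffices to estimate CVaR. Let $Z=0$ with probability $\alpha$ and $Z=1$ otherwise. Its CVaR is 0, but the empirical CVaR is 1 with probability at least $1-s\alpha$. By (1), an error $\epsilon$ in the distribution function changes CVaR by at most $\epsilon/\alpha$. Hence the lemma holds after multiplying $s$ by $\alpha^{-2}$, which is a constant factor at the levels used in the experiments of [17].

### 3.2 Portfolios in the independent cascade model

An instance is a digraph $G=(V,E)$ on $n$ vertices. Each edge $e$ is independently *live* with probability $p_e$ and *dead* otherwise. Let $X_v$ be the fraction of vertices reachable from $v$ through live edges. As in [17], all seeds are evaluated on the same live edges.

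For $k=1$, a portfolio is a distribution $\pi$ on $V$, and its return is $\langle\pi,X\rangle=\sum_v\pi_vX_v$. We put $\gamma^*_\alpha=\max_\pi\mathrm{CVaR}_\alpha(\langle\pi,X\rangle)$.

**Definition 3.3 (Weak solver).** Let $\eta\in(0,1/2]$ and $g\ge1$. An *$(\eta,g)$-weak solver* takes $(G,\alpha)$ and returns a portfolio $\pi$. Whenever $\gamma^*_{\alpha^g}\ge1-\eta$, it satisfies $\mathrm{CVaR}_\alpha(\langle\pi,X\rangle)\ge\eta$ with probability at least $2/3$. For $g=1$, we call it an *$\eta$-weak solver*.

Any algorithm with additive error $1-2\eta$, or with approximation ratio $2\eta$, is an $\eta$-weak solver.

**Remark 3.4.** Our bounds extend to every fixed $k$. The optimum does not decrease with $k$. Moreover, dividing the weight of each seed set equally among its members retains a $1/k$ fraction of the return in every outcome. Thus an $(\eta,g)$-weak solver with $k$ seeds gives an $(\eta/k,g)$-weak solver with one seed.

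### 3.3 Complexity hypotheses

Let $\mu$ denote the number of clauses of a 3-CNF formula. *ETH* asserts that, for some $\epsilon_0>0$, no bounded-error randomized algorithm decides satisfiability in time $O(2^{\epsilon_0\mu})$. Measuring size by clauses is justified by the sparsification lemma [10]. *Gap-ETH* [5, 15] asserts the same for distinguishing satisfiable formulas from those in which every assignment falsifies more than $\epsilon_0\mu$ clauses.

## 4. EMBEDDING MULTICUT INTO INFLUENCE SPREAD

Fix a constant $K\ge2$. A *cut system* is a digraph $H$ with $h$ vertices, of whose edges $M$ are *deletable* and have positive integer weights $w(e)$. It has sinks $t_1,\dots,t_K$ and, for each $a\in[J]$, a *family* of sources $s_{a,1},\dots,s_{a,K}$.

A set $F$ of deletable edges *separates* family $a$ if $H-F$ has no path from $s_{a,i}$ to $t_i$ for any $i\in[K]$. Family $a$ is *$(B,B')$-exceptional* if

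- one set of weight at most $B$ separates all the other families, and
- every set that separates $a$ has weight at least $B'$.

In this section, we show that a good portfolio must reveal the exceptional family.

**Lemma 4.1.** *Let $\delta,\rho\in(0,1/4]$. There is $P=(\delta\rho)^{-O(1)}$ with the following property. Suppose we are given a cut system, an integer $B\ge1$, and $n,\alpha$ with*

$$n\ge P(h+J),\qquad \log(1/\alpha)\ge PB\log(2+M/B).\tag{2}$$

*Then we can construct an $n$-vertex instance with disjoint vertex sets $U_1,\dots,U_J$ such that, for every $g\ge1$ and every $(B,\,g(1+4\delta)B)$-exceptional family $a$,*

1. *$\gamma^*_{\alpha^g}\ge1-3\rho$, and*
2. *$\mathrm{CVaR}_\alpha(\langle\pi,X\rangle)\le\pi(U_a)+2\rho$ for every portfolio $\pi$.*

*The construction takes time polynomial in $n$, the largest weight, and the encoding length of $\alpha$.*

We first describe the digraph. Let $T=\lceil K/(\delta\rho)\rceil$, and let $r$ be the smallest prime with $r\ge KT/\rho$. Let $\Lambda=\mathbb F_r^K\times\mathbb F_r^K$. For $x=(x',x'')\in\Lambda$ and $\ell\in[T]$, put $x(\ell)=x'+\ell x''$. Since $T<r$, the points $x(1),\dots,x(T)$ are uniform and pairwise independent when $x$ is uniform.

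Take $D=Tr^K$ disjoint copies of $H$, indexed by $(\ell,c)\in[T]\times\mathbb F_r^K$. Add an *entry* $u_{a,x}$ for each $a\in[J]$ and $x\in\Lambda$, and an *exit* $o_y$ for each $y\in\Lambda$. Set $U_a=\{u_{a,x}:x\in\Lambda\}$. Add the following edges:

- from $u_{a,x}$ to $s_{a,i}$ in copy $(\ell,c)$, whenever $c_i=x(\ell)_i$;
- from $t_j$ in copy $(\ell,c)$ to $o_y$, whenever $c_i=y(\ell)_i$ for all $i\ne j$.

So far there are $n_0=Dh+(J+1)|\Lambda|$ vertices. We choose $P$ large enough that (2) implies $n\ge2n_0/\rho$. Give each exit $\lfloor(n-n_0)/|\Lambda|\rfloor$ private out-neighbors, called *leaves*, and add isolated vertices to reach $n$.

Let $z_v$ be the fraction of exits reachable from $v$ through live edges. There are at least $n-2n_0\ge(1-\rho)n$ leaves, and the edges into them will always be live. Hence

$$(1-\rho)z_v\le X_v\le z_v+\rho.\tag{3}$$

The next two lemmas hold for every outcome in which only deletable edges are dead. We say that a copy separates a family if its dead edges do.

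**Lemma 4.2.** *If $v$ is not an entry, then $z_v\le\rho$. If every copy separates family $b$, then $z_v\le\rho$ also for all $v\in U_b$.*

*Proof.* An exit, a leaf, or an isolated vertex reaches at most one exit, and $1/|\Lambda|\le\rho$. A vertex in copy $(\ell,c)$ reaches $o_y$ only if $y(\ell)$ agrees with $c$ in some coordinate. This holds for at most a $K/r\le\rho$ fraction of $y$.

A live path from $u_{b,x}$ to $o_y$ passes through a single copy $(\ell,c)$, entering at some $s_{b,i}$ and leaving at some $t_j$. Since the copy separates $b$, we have $i\ne j$. Therefore $x(\ell)_i=c_i=y(\ell)_i$. By a union bound over $\ell$ and $i$, this is possible for at most a $KT/r\le\rho$ fraction of $y$. □

**Lemma 4.3.** *If at least $\delta D$ copies do not separate family $a$, then the average of $z_v$ over $v\in U_a$ is at least $1-\rho$.*

*Proof.* Choose $x,y\in\Lambda$ uniformly and independently. Let $c^{\ell,i}$ be $y(\ell)$ with its $i$-th coordinate replaced by $x(\ell)_i$. Let $A_\ell$ be the event that, for some $i$, copy $(\ell,c^{\ell,i})$ has a live path from $s_{a,i}$ to $t_i$. If any $A_\ell$ occurs, then $u_{a,x}$ reaches $o_y$.

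Let $\beta_\ell$ be the fraction of $c$ for which copy $(\ell,c)$ does not separate $a$. For some $i$, the $i$-th pair is connected for at least a $\beta_\ell/K$ fraction of $c$. Since $c^{\ell,i}$ is uniform, $\Pr[A_\ell]\ge\beta_\ell/K$.

Thus the number $S$ of events that occur satisfies $\mathbf E[S]\ge\delta T/K\ge1/\rho$. The event $A_\ell$ depends only on $(x(\ell),y(\ell))$, so the events are pairwise independent and $\mathrm{Var}[S]\le\mathbf E[S]$. Chebyshev's inequality gives $\Pr[S=0]\le\rho$. □

*Proof of Lemma 4.1.* Put

$$\nu=\lceil\log(2+M/B)\rceil,\qquad \lambda=\Big\lfloor\frac{\log(1/\alpha)}{DB}\Big\rfloor .$$

We choose $P$ large enough that (2) also implies $\lambda\ge(\nu+2)/\delta$. Both requirements on $P$ are met by some $P=(\delta\rho)^{-O(1)}$. Each copy of a deletable edge $e$ is dead with probability $2^{-\lambda w(e)}$, and all other edges are always live.

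We first prove item 2. Let $F$ have weight at most $B$ and separate every family other than $a$. With probability at least $2^{-\lambda DB}\ge\alpha$, all of $F$ is dead in every copy. In that event, Lemma 4.2 and (3) give $X_v\le2\rho$ for all $v\notin U_a$. The return is then at most $\pi(U_a)+2\rho$, and Lemma 3.1 applies.

For item 1, let $W$ be the total weight of the dead edges. By independence,

$$\mathbf E\big[2^{(\lambda-\nu)W}\big]\le(1+2^{-\nu})^{DM}\le e^{DB}\le2^{2DB}.$$

Call an outcome *bad* if more than $(1-\delta)D$ copies separate $a$. In a bad outcome,

$$W\ge(1-\delta)(1+4\delta)\,gDB\ge(1+2\delta)\,gDB.$$

Our bound on $\lambda$ gives $(\lambda-\nu)(1+2\delta)\ge\lambda+4$. By Markov's inequality,

$$\Pr[\text{bad}]\le2^{2DB-g(\lambda+4)DB}\le2^{-DB}\cdot2^{-g(\lambda+1)DB}\le\rho\,\alpha^g,$$

where the last step uses $D\ge1/\rho$ and the definition of $\lambda$.

In every other outcome, the uniform portfolio on $U_a$ has return at least $(1-\rho)^2$, by Lemma 4.3 and (3). By Lemma 3.1, its CVaR at level $\alpha^g$ is at least $(1-\rho)^3\ge1-3\rho$. □

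**Corollary 4.4.** *Let $J=\lceil8/\eta\rceil$ and $\rho=\eta/4$, and assume (2). With $O(\log(1/\xi))$ calls to an $(\eta,g)$-weak solver on $n$ vertices at level $\alpha$, we can compute a shortlist of at most $J/2$ families. If a family is $(B,\,g(1+4\delta)B)$-exceptional, it is shortlisted with probability at least $1-\xi$.*

*Proof.* Run the solver repeatedly on the instance of Lemma 4.1, and let $\bar\pi$ be the average output. Shortlist the families $b$ with $\bar\pi(U_b)\ge\eta/4$. There are at most $4/\eta\le J/2$ of them.

If $a$ is exceptional, item 1 shows that the solver's promise holds. By item 2, every successful run puts weight at least $\eta/2$ on $U_a$. With probability at least $1-\xi$, at least half of the runs succeed. □

## 5. LOWER BOUNDS FOR PORTFOLIO OPTIMIZATION

In this section, we prove the following.

**Theorem 5.1.** *Consider the independent cascade model on digraphs with $k=1$. In (b)–(d), $\eta\in(0,1/2]$ is any constant.*

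*(a) For every rational $\zeta\in(0,1]$, there is $c>0$ such that a polynomial-time $n^{-c}$-weak solver at level $\alpha=2^{-\lceil n^\zeta\rceil}$ implies $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(b) Let $\alpha(n)=n^{-\omega(1)}$ be rational and computable in time polynomial in $n$. Under ETH, there is no polynomial-time $\eta$-weak solver at level $\alpha(n)$.*

*(c) There is an absolute constant $C$ such that, under ETH, no $\eta$-weak solver runs in time $\mathrm{poly}\cdot2^{L/(\log L)^C}$ for all $L=\log(1/\alpha)\ge2$.*

*(d) Under Gap-ETH, there is $c=c(\eta)>0$ such that no $\eta$-weak solver runs in time $\mathrm{poly}\cdot(1/\alpha)^c$.*

We reduce from constraint satisfaction through an oracle introduced in Section 5.1. Section 5.2 gives the reduction, and Section 5.3 implements the oracle. Throughout, $J=\lceil8/\eta\rceil\ge16$.

### 5.1 Constraint satisfaction and a comparison oracle

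A *CSP* $\Phi$ has disjoint sets $V_1,V_2$ of variables, labels $[N]$ with $N\ge2$, and a multiset of $m$ constraints $(x,y,R)$ with $x\in V_1$, $y\in V_2$, and $R\subseteq[N]^2$. Each variable $v$ occurs in $\deg(v)\ge1$ constraints.

An assignment $\sigma$ violates $(x,y,R)$ if $(\sigma(x),\sigma(y))\notin R$. Let $\mathrm{viol}(\sigma)$ be the number of constraints it violates. A *candidate* $\tau$ is an assignment to a subset of $V_1$, and $\mathrm{viol}(\tau)$ is the minimum of $\mathrm{viol}(\sigma)$ over its extensions $\sigma$.

**Definition 5.2 (Oracle).** Let $\kappa\in(0,1]$. A *$\kappa$-oracle with error $\xi$* takes candidates $\tau_1,\dots,\tau_J$ and $\theta\in[0,m]$, and shortlists at most $J/2$ of the candidates. If

$$\mathrm{viol}(\tau_a)\le\theta\quad\text{and}\quad\mathrm{viol}(\tau_b)>\theta+\kappa m\ \text{ for all }b\ne a,\tag{4}$$

then $\tau_a$ is shortlisted with probability at least $1-\xi$.

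**Theorem 5.3.** *There is an absolute constant $C_0$ such that the following holds with $Q=(\kappa\eta)^{-C_0}$. If*

$$n\ge QmN^2,\qquad\log(1/\alpha)\ge Qm\log N,\tag{5}$$

*then a $\kappa$-oracle with error $\xi$ can be implemented with $O(\log(1/\xi))$ calls to an $\eta$-weak solver on $n$ vertices at level $\alpha$. The additional time per call is polynomial in $n$ and the encoding length of $\alpha$.*

The bound on $\log(1/\alpha)$ is linear in $m$ and logarithmic in $N$. These two features lead to parts (d) and (b) of Theorem 5.1, respectively.

### 5.2 Our reduction

The oracle lets us shrink a long list of candidates while losing only $\kappa m$ in the quality of the best one.

**Algorithm 1** (input: a set $\mathcal A$ of candidates, a threshold $\theta$, and an integer $I$)

1. Set $\mathcal K\leftarrow\emptyset$.
2. Repeat $I$ times:
   - If $|\mathcal A|<J$, move all of $\mathcal A$ to $\mathcal K$ and leave the loop.
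   - Move a uniformly random $(J-1)$-subset $\mathcal Z$ of $\mathcal A$ to $\mathcal K$.
   - For each $\tau$ remaining in $\mathcal A$, call the oracle on $\mathcal Z\cup\{\tau\}$, in lexicographic order, with threshold $\theta$. Delete $\tau$ from $\mathcal A$ unless it is shortlisted.
3. Return $\mathcal K$.

**Lemma 5.4.** *Algorithm 1 makes at most $I|\mathcal A|$ oracle calls and returns at most $IJ$ candidates. Suppose that the input contains $\tau^*$ with $\mathrm{viol}(\tau^*)\le\theta$. Then, except with probability $|\mathcal A|2^{-I}+I\xi$, the output contains $\tau$ with $\mathrm{viol}(\tau)\le\theta+\kappa m$.*

*Proof.* The two counts are immediate. In one round, choose $\tau$ uniformly from $\mathcal A\setminus\mathcal Z$. Conditioned on the set $\mathcal Z\cup\{\tau\}$, the candidate $\tau$ is uniform in that set. The oracle sees only the set, so $\tau$ is shortlisted with probability at most $1/2$. Each round therefore at least halves the expected size of $\mathcal A$, and $\mathcal A$ ends empty except with probability $|\mathcal A|2^{-I}$.

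If $\mathcal A$ ends empty, then $\tau^*$ was either moved to $\mathcal K$ or deleted. If it was deleted, then either that oracle call erred or (4) failed for $\tau^*$. In the latter case, some member of $\mathcal Z\subseteq\mathcal K$ has violation at most $\theta+\kappa m$. At most $I$ calls can delete $\tau^*$, so a union bound completes the proof. □

**Lemma 5.5.** *Let $\epsilon\in(0,1]$, let $d\ge1$ be an integer, and assume (5) with $Q=(d/(\epsilon\eta))^{C_0}$. With probability at least $4/5$, we can distinguish a satisfiable CSP from one in which every assignment violates more than $\epsilon m$ constraints. The number of calls to the $\eta$-weak solver is at most*

$$N^{\lceil|V_1|/d\rceil}\cdot\mathrm{poly}(m,d,\log N,1/\eta),$$

*all on $n$ vertices at level $\alpha$. The remaining time is at most this bound times a polynomial in $n$ and the encoding length of $\alpha$.*

*Proof.* Split $V_1$ into $d$ blocks of size at most $\lceil|V_1|/d\rceil$. Set

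$$\kappa=\epsilon/d,\qquad I=\lceil|V_1|\log N+\log(10d)\rceil,\qquad\xi=1/(10dI).$$

Start with the empty candidate. In stage $j=1,\dots,d$, extend each current candidate to block $j$ in all ways, and apply Algorithm 1 with $\theta=(j-1)\kappa m$. The final candidates assign all of $V_1$, so we can compute their violations by optimizing each variable of $V_2$ separately. Accept if one has violation at most $\epsilon m$.

We never accept if every assignment violates more than $\epsilon m$ constraints. Suppose that $\Phi$ is satisfiable. Each input list has at most $N^{|V_1|}$ members, so each stage fails with probability at most $1/(5d)$ by Lemma 5.4. If no stage fails, then by induction stage $j$ leaves a candidate with violation at most $j\kappa m$, and we accept.

Each input list also has at most $IJN^{\lceil|V_1|/d\rceil}$ members. Together with Theorem 5.3, this gives the complexity bounds. □

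*Proof of Theorem 5.1.* We use the standard *clause-variable CSP* of a 3-CNF formula with $\mu$ clauses. Here $V_1$ consists of the variables, $V_2$ consists of the clauses, and $N=8$. Each occurrence of a variable in a clause gives one constraint, requiring the label of the clause to encode a satisfying assignment of that clause that agrees with the variable. Thus $|V_1|\le m\le3\mu$. Satisfiability is preserved. If every truth assignment falsifies more than $\epsilon\mu$ clauses, then every labeling violates more than $\epsilon m/3$ constraints.

**(a)** Apply Lemma 5.5 to this CSP with $\epsilon=1/(2m)$, $d=m$, and $\eta=1/m$, assuming $m\ge2$. Then $Q=(2m^3)^{C_0}$. Take $n=m^b$, where the integer constant $b$ is large enough that $n^\zeta\ge64Qm$. Condition (5) holds, and $\eta=n^{-c}$ for $c=1/b$. We thus decide 3-SAT in randomized polynomial time.

**(b)** Fix an integer $d$, and split the $\mu$ clauses into $d$ groups of size at most $\lceil\mu/d\rceil$. For each group $i$, create variables $x_i\in V_1$ and $y_i\in V_2$. Their labels encode assignments to the Boolean variables of that group, so $N=8^{\lceil\mu/d\rceil}$ suffices. For all $i,j\in[d]$, a constraint on $(x_i,y_j)$ requires both labels to satisfy their groups and to agree on common variables. This CSP has $m=d^2$ constraints and is satisfiable exactly when the formula is.

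Apply Lemma 5.5 with $\epsilon=1/(2m)$ and $n=\lceil QmN^2\rceil$. The quantity $Qm$ is independent of $\mu$. Since $\alpha(n)=n^{-\omega(1)}$, condition (5) holds for all large $\mu$. The total time is $O_d(N^b)$ for a constant $b$ independent of $d$. This is $O_d(2^{3b\mu/d})$, which contradicts ETH for large $d$.

**(c)** Dinur's PCP theorem [4] gives constants $b,\epsilon_1>0$ and a polynomial-time map from 3-CNF formulas with $\mu$ clauses to 3-CNF formulas with $O(\mu\log^b\mu)$ clauses. It preserves satisfiability, and if the input is unsatisfiable, then every assignment falsifies more than an $\epsilon_1$-fraction of the output clauses.

Apply Lemma 5.5 to the clause-variable CSP of the output, with $\epsilon=\epsilon_1/3$, $d=\lceil\log^{b+1}\mu\rceil$, and $n=\lceil64Qm\rceil$. There are $2^{o(\mu)}$ calls. For an absolute constant $b'$ and all large $\mu$, condition (5) holds with $L=\lceil\mu\log^{b'}\mu\rceil$. If $C=b'+1$, each call takes time $2^{o(\mu)}$, contradicting ETH.

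**(d)** Apply Lemma 5.5 to the clause-variable CSP of a Gap-ETH instance, with $\epsilon=\epsilon_0/3$ and $d=\lceil27/\epsilon_0\rceil$. There are at most $2^{\epsilon_0\mu/3}\mu^{O(1)}$ calls, and $Q$ is a constant. Take $n=\lceil64Qm\rceil$ and $\log(1/\alpha)=\lceil9Q\mu\rceil$. For $c=\epsilon_0/(27Q)$, each call takes time $2^{\epsilon_0\mu/3}\mu^{O(1)}$. This contradicts Gap-ETH. □

### 5.3 Implementation of the oracle

We first convert a CSP into a cut system, using the construction of [18].

**Lemma 5.6.** *Given a CSP with $m$ constraints, labels $[N]$, and distinct marked variables $f_1,\dots,f_J$, we can construct in polynomial time a cut system with $K=4$, $h,M=O(mN^2)$, and weights at most $2m$, such that the following hold.*

1. *For every assignment $\sigma$, some set of weight $7m+\mathrm{viol}(\sigma)$ separates every family $a$ with $\sigma(f_a)\ne N$.*
2. *If $F$ separates family $a$, then $w(F)\ge7m+\mathrm{viol}(\sigma)$ for some $\sigma$ with $\sigma(f_a)\ne N$.*

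*Proof.* We describe a digraph with deletable vertices. Splitting each into an in-vertex and an out-vertex, joined by a deletable edge, gives the cut system.

Each variable $v$ has three *tracks*. Track $q\in[3]$ has vertices $v^q_0,\dots,v^q_N$. For each $i\in[N]$, it also has a deletable *gate* $i$ of weight $\deg(v)$, joined in both directions to $v^q_{i-1}$ and to $v^q_i$. Add the *vertical* edges $v^1_i\to v^2_i\to v^3_i$ for $0\le i\le N$.

Each constraint $(x,y,R)$ has a *grid* of deletable vertices $p_{ij}$, for $i,j\in[N]$. The weight of $p_{ij}$ is 1 if $(i,j)\in R$ and 2 otherwise. The grid has the edges $p_{ij}\to p_{i-1,j}$ and $p_{ij}\to p_{i,j-1}$ whenever their heads exist. For all $i,j\in[N]$, it is attached by

$$x^1_{i-1}\to p_{iN},\qquad p_{i1}\to x^3_i,\qquad y^1_{j-1}\to p_{Nj},\qquad p_{1j}\to y^3_j.$$

The terminals are attached as follows, for every family $a$.

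| Pair $i$ | Variables $v$ | Edge from $s_{a,i}$ to | Edge to $t_i$ from |
|---|---|---|---|
| 1 | $V_1$ | $v^1_0$ | $v^3_N$ |
| 2 | $V_2$ | $v^1_0$ | $v^3_N$ |
| 3 | all | $v^1_N$ | $v^2_0$ |
| 4 | all | $v^2_N$ | $v^3_0$ |

Finally, add the edge $s_{a,3}\to(f_a)^1_{N-1}$. This is the only difference between the families.

*Item 1.* Delete gate $\sigma(v)$ on each track of each variable $v$, and delete $p_{\sigma(x)\sigma(y)}$ in the grid of each constraint $(x,y,R)$. The total weight is $3\cdot2m+m+\mathrm{viol}(\sigma)$.

Call $v^q_i$ *low* if $i<\sigma(v)$ and *high* otherwise. The tracks and vertical edges no longer connect low and high vertices in either direction. Let $\sigma(f_a)\ne N$. A path for pair 3 or 4 must go from a high vertex to a low vertex. It cannot use a grid, because grids lead from track 1 to track 3. Hence these two pairs are separated.

A path for pair 1 must go from a low vertex to a high vertex, so it uses a grid. That grid has only one variable $x$ in $V_1$. The path enters it in a row $i\le\sigma(x)$ and leaves it in a row $i'\ge\sigma(x)$. Row indices never increase, so the path traverses all of row $\sigma(x)$, which contains a deleted vertex. Pair 2 is symmetric.

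*Item 2.* The set $F$ contains a gate of every track, since otherwise that track and the vertical edges at its ends connect pair 1 or 2. Call $v$ *clean* if $F$ contains exactly three of its gates, and let $i_1,i_2,i_3$ be their positions on the three tracks.

If $i_q>i_{q+1}$, then moving from track $q$ to track $q+1$ at position $i_q-1$ connects pair 1 or 2. If $i_q<i_{q+1}$, then moving at position $i_q$ connects pair $q+2$. Thus the three positions coincide, and we let $\sigma(v)$ be their value. For all other variables, set $\sigma(v)=1$. We have $\sigma(f_a)\ne N$, since otherwise $f_a$ is clean and pair 3 is connected through $(f_a)^1_{N-1}$ and $(f_a)^2_{N-1}$.

Charge each constraint the weight deleted in its grid, plus one unit for each deleted gate of its two variables. The charges sum to $w(F)$. For a constraint $(x,y,R)$, if $x$ is clean, then $F$ meets row $\sigma(x)$ of its grid, as otherwise pair 1 is connected. Likewise, if $y$ is clean, then $F$ meets column $\sigma(y)$. There are three cases.

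- If neither variable is clean, the charge is at least $4+4$.
- If exactly one is clean, the charge is at least $3+4+1$.
- If both are clean, the charge is at least $3+3+1$. Equality requires a vertex of weight 1 in both the row and the column, which means that $\sigma$ satisfies the constraint.

Every constraint is therefore charged at least 7, and every violated constraint at least 8. □

*Proof of Theorem 5.3.* Let $N'=\max\{N,J\}$. We form a CSP $\Psi$ with labels $[N']$. It contains the constraints of $\Phi$ with unchanged relations, a new variable $z\in V_2$, and new marked variables $f_1,\dots,f_J\in V_1$. We add the following constraints.

- For each original $x\in V_1$, add $\deg_\Phi(x)$ copies of a constraint on $(x,z)$. It requires that $z$ has a label $b\in[J]$, and that $x$ has label $\tau_b(x)$ if this is defined.
- For each $a\in[J]$, add $m$ copies of a constraint on $(f_a,z)$. It requires that $z$ has a label $b\in[J]$, and that $f_a$ has label $N'$ exactly when $b=a$.

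Thus $\Psi$ has $m'=(J+2)m$ constraints. Apply Lemma 5.6 to $\Psi$, and set

$$B=7m'+\lfloor\theta\rfloor\le8Jm,\qquad\delta=\kappa/(32J).$$

We claim that (4) makes family $a$ $(B,(1+4\delta)B)$-exceptional.

Extend $\tau_a$ optimally in $\Phi$, and set $z=a$, $f_a=N'$, and $f_b=1$ for $b\ne a$. This assignment violates at most $\lfloor\theta\rfloor$ constraints of $\Psi$. By item 1 of Lemma 5.6, one set of weight at most $B$ separates all families other than $a$.

Next, consider any assignment to $\Psi$ with $f_a\ne N'$. If it violates a constraint on a marked variable, it violates at least $m$ constraints. Otherwise $z=b$ for some $b\in[J]\setminus\{a\}$. Reset every variable $x$ that disagrees with $\tau_b$ to $\tau_b(x)$. Each reset breaks at most $\deg_\Phi(x)$ constraints of $\Phi$ and repairs that many constraints on $(x,z)$. Replacing any remaining label above $N$ on an original variable by 1 breaks no constraint of $\Phi$. The result extends $\tau_b$.

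In both cases, the original assignment violates at least $\min_{b\ne a}\mathrm{viol}(\tau_b)>\theta+\kappa m$ constraints. By item 2 of Lemma 5.6, separating $a$ costs at least $B+\kappa m\ge(1+4\delta)B$. This proves the claim.

The oracle returns the shortlist of Corollary 4.4 with $g=1$. We have $P=(\kappa\eta)^{-O(1)}$, $h=O(JmN'^2)$, and $M/B=O(N'^2)$. Hence (5) implies (2) when $C_0$ is large enough. □

## 6. RELAXING THE SIGNIFICANCE LEVEL

One might hope to avoid these bounds by evaluating the output at a milder level than the optimum. Under the Unique Games Conjecture, no constant-factor change in $\log(1/\alpha)$ suffices.

**Theorem 6.1.** *Assume the Unique Games Conjecture, and let $\eta\in(0,1/2]$ and $g\ge1$ be constants. If a polynomial-time $(\eta,g)$-weak solver exists for $\alpha$ given in binary, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Lee [13, Theorem 1.1] proved that, under this conjecture, directed multicut with $K$ pairs is NP-hard to approximate within $K-\epsilon$. We use his result in its gap form. For every constant $\Gamma$, there are a constant $K$ and a polynomial-time map from CNF formulas to one-family cut systems with $K$ pairs and a budget $B$. The weights and budget are polynomially bounded integers. The family can be separated with weight at most $B$ if the formula is satisfiable, and requires weight at least $\Gamma B$ otherwise.

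*Proof.* Let $J=\lceil8/\eta\rceil$ and $\Gamma=2gJ$. Given a formula $\varphi$, call a partial assignment *good* if it extends to a satisfying assignment. We show how to discard one of $J$ partial assignments $\tau_1,\dots,\tau_J$ without losing all the good ones.

For each $a$, construct a CNF formula $\varphi_a$ that is satisfiable exactly when some $\tau_b$ with $b\ne a$ is good. Apply Lee's reduction to each $\varphi_a$. Scale the weights so that every budget equals the product $B_0$ of the original budgets, which is polynomial because $J$ is constant. Take the disjoint union of the $J$ systems, keeping their sources as $J$ families. For each $i$, join their $i$-th sinks to a new sink $t_i$ by undeletable edges.

If $\tau_a$ is the only good assignment, then $\varphi_a$ is the only unsatisfiable formula. Family $a$ is then $(B,2gB)$-exceptional for $B=JB_0$. Apply Corollary 4.4 with $\delta=1/4$, choosing $n$ and $\log(1/\alpha)$ to be polynomially bounded integers that satisfy (2). Discard one assignment whose family is not shortlisted. A unique good assignment survives with probability at least $1-\xi$. If there are several good assignments, one always survives.

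Now branch on the variables of $\varphi$ one at a time. After each branching, discard assignments until fewer than $J$ remain, which takes at most $J$ steps. At the end, test the remaining assignments. With $\xi$ a sufficiently small inverse polynomial, this decides satisfiability in randomized polynomial time. □

## 7. CONCLUSIONS

We studied how the significance level affects portfolio optimization for influence spread on digraphs. Sampling gives a nontrivial guarantee in polynomial time when $1/\alpha$ is polynomial. Under ETH, no algorithm achieves a constant additive error below 1 at an efficiently computable level $n^{-\omega(1)}$, even with one seed. Under Gap-ETH, polynomial dependence on $1/\alpha$ is optimal up to the exponent.

The exponent in Theorem 5.1(d) is small and depends on $\eta$, and we do not know whether linear dependence on $1/\alpha$ is necessary. Our construction also relies on edge directions and on independent edges. The corresponding questions for undirected networks and for the linear threshold model remain open.

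## 8. REFERENCES

[1] B. Addis, M. Di Summa, and A. Grosso. Identifying critical nodes in undirected graphs: Complexity results and polynomial algorithms for the case of bounded treewidth. *Discrete Applied Mathematics*, 161, 2013.

[2] R. Beigel, M. Kummer, and F. Stephan. Approximable sets. *Information and Computation*, 120(2), 1995.

[3] R. Chitnis and A. E. Feldmann. FPT inapproximability of directed cut and connectivity problems. In *IPEC*, 2019.

[4] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

[5] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

[6] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 1998.

[7] W. Feng, Y. Fu, and H. Guo. Approximating two-terminal network reliability. arXiv:2608.02523, 2026.

[8] W. Feng and H. Guo. An FPRAS for two terminal reliability in directed acyclic graphs. In *ICALP*, 2024.

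[9] X. He and D. Kempe. Robust influence maximization. In *KDD*, 2016.

[10] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

[11] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. *Theory of Computing*, 11, 2015.

[12] K.-I. Ko. On self-reducibility and weak P-selectivity. *Journal of Computer and System Sciences*, 26(2), 1983.

[13] E. Lee. Improved hardness for cut, interdiction, and firefighter problems. In *ICALP*, 2017. arXiv:1607.05133.

[14] T. Maehara. Risk averse submodular utility maximization. *Operations Research Letters*, 43(5), 2015.

[15] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*, 2017.

[16] M. Ogihara. Polynomial-time membership comparable sets. *SIAM Journal on Computing*, 24(5), 1995.

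[17] N. Ohsaka and Y. Yoshida. Portfolio optimization for influence spread. In *WWW*, 2017.

[18] M. Pilipczuk and M. Wahlström. Directed multicut is W[1]-hard, even for four terminal pairs. In *SODA*, 2016. arXiv:1507.02178.

[19] R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2, 2000.

[20] T. Soma and Y. Yoshida. Online risk-averse submodular maximization. In *IJCAI*, 2021. arXiv:2105.09838.

[21] B. Wilder. Risk-sensitive submodular optimization. In *AAAI*, 2018.
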